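# Resolvents, nonlinear semigroups and the geometry of Banach spaces

Claude

*Autonomous unpublished manuscript*

Let $X\neq\{0\}$ be a real Banach space. For an $m$-accretive operator $A$ in $X$ we write $J_\lambda=(I+\lambda A)^{-1}$, and $S(t)$ is the Crandall–Liggett semigroup generated by $-A$ (see [7]). Let $B(X)$ be the least constant such that

$$\|x-J_tx\|\le\frac{B(X)}{t}\int_0^t\|x-S(s)x\|\,ds\tag{1}$$

for all such $A$, all $x\in\overline{D(A)}$ and all $t>0$. Constant operators show that $B(X)\ge2$. Brezis [4, Theorems 7 and 9] obtained $B(X)=2$ in Hilbert spaces and $B(X)\le4$ in general, and left open whether the constant 2 is always admissible. We ask what the number $B(X)$ says about the space $X$.

In §I we prove that $B(X)\le 4/(1+e^{-2})=3.523\ldots$ for every $X$.

In §II we show that equality holds if and only if $X$ is not superreflexive. So Brezis's question has a negative answer, and (1) yields a characterization of superreflexivity.

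In §III we turn to the value 2, and find that it does not characterize Hilbert spaces. There is a $p_0<2$ such that $B(L^p)=2$ for $p_0\le p\le2$, over any measure space. In contrast, $B(L^p)>2$ for every $p\in(2,\infty)$, and also for $1<p<35/23$, as soon as $\dim L^p\ge2$. We do not determine the best $p_0$.

## §I. The comparison of $J_\lambda$ and $S(t)$ in a general Banach space

Throughout the paper
$$h(t)=\tfrac12(1-e^{-2t}).$$

**Theorem 1.** *Let $A$ be $m$-accretive in $X$. For $x\in\overline{D(A)}$ and $\lambda,t>0$,*
$$\|x-J_\lambda x\|\int_0^th(s/\lambda)\,ds\le\int_0^t\|x-S(s)x\|\,ds.\tag{2}$$
*Taking $\lambda=t$ gives $B(X)\le4/(1+e^{-2})$.*

We first fix notation which will serve in all three sections. If $a=\|x-J_\lambda x\|\ne0$, we may replace $A$ by $y\mapsto\frac\lambda aA(x+ay)$. This reduces matters to $x=0$, $\lambda=1$, $\|J_10\|=1$. We then speak of a *normalized orbit*, and set
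$$v=J_10,\quad u(t)=S(t)0,\quad w=v-u,\quad f=\|u\|,\quad g=\|w\|,\quad D=f+g-1\ge0 .$$
Thus $1/B(X)$ is the infimum of $\int_0^1f$ over all normalized orbits.

Only two properties of these orbits are needed. First, since $S(t)$ is a contraction,
$$\|u(t)-u(s)\|\le f(|t-s|).\tag{3}$$
To state the second, put
$$c(t)=\lim_{\varepsilon\downarrow0}\frac{\|w(t)\|-\|w(t)-\varepsilon v\|}{\varepsilon}=\min\{\phi(v);\ \phi\in X^*,\ \|\phi\|\le1,\ \phi(w(t))=g(t)\}.$$
The function $c$ is measurable and $|c|\le1$. For each $t$ we fix a functional $\phi_t$ realizing the minimum. Since $-v\in Av$, the integral inequality of [2], [7] (formula (25) in [4]) reads $g(t)-g(s)\le-\int_s^tc$ for $s\le t$. Hence $g$ is continuous, locally of bounded variation, and
$$dg=-c\,dt-d\mu,\qquad g(0)=1,\tag{4}$$
where $\mu$ is a nonnegative measure without atoms.

**Proof of Theorem 1.** Consider a normalized orbit. Put $k=1-g$, so that $f=k+D$, and
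$$E(t)=c(t)-g(t)+f(t)=\phi_t(u(t))+f(t)\ge0 .$$
Then $c=1-2k-D+E$, and (4) gives $d(e^{2t}k)\ge e^{2t}(1-D+E)\,dt$. Therefore
$$k(t)\ge h(t)+\int_0^te^{-2(t-s)}\big(E(s)-D(s)\big)\,ds.\tag{5}$$
We integrate over $(0,T)$ and add $\int_0^TD$ to both sides:
$$\int_0^Tf\ \ge\ \int_0^Th+\int_0^T\Big[\big(1-h(T-s)\big)D(s)+h(T-s)E(s)\Big]ds.\tag{6}$$
Since $0\le h\le\frac12$, the last integral is nonnegative, and (2) is proved. Finally $\int_0^1h=(1+e^{-2})/4$. ∎

**Remarks.**

1) The bound $c\ge g-f$ is also the starting point in [4], where the constant 4 is credited to Konishi and an earlier constant 6 to Miyadera. We know of no previous improvement of the value 4. The remainder in (6) is what will identify the extremal spaces.

2) Comparisons of $x-J_tx$ with $x-S(t)x$ underlie the theory of nonlinear interpolation classes; see [6] and the work of D. Brézis and Dufetel quoted there. In uniformly convex spaces, Plant [13] and Reich [14] compared $J_tx$ and $S(t)x$ asymptotically as $t\to0$ and $t\to\infty$; see [12] for rates.

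## §II. A characterization of superreflexive spaces

Recall that $X$ is superreflexive when every Banach space finitely representable in $X$ is reflexive. By theorems of James, Schäffer and Sundaresan ([8], [9], [10], [15]; see also [1, Part 4] and [16]), each of the next two conditions holds if and only if $X$ is **not** superreflexive.

(J1) For every $N$ there are $z_1,\dots,z_N$ in the unit ball such that
$$\|z_1+\dots+z_j-z_{j+1}-\dots-z_N\|\ge N-1\qquad(1\le j\le N).$$

(J2) There is a $\theta>0$ such that for every $N$ the unit ball contains $y_1,\dots,y_N$ with
$$\operatorname{dist}\big(\operatorname{conv}\{y_j;\,j<i\},\operatorname{conv}\{y_j;\,j\ge i\}\big)\ge\theta\qquad(2\le i\le N).$$

**Theorem 2.** *For a real Banach space $X\neq\{0\}$, each of the statements (7)–(10) implies the others.*

(7) *$X$ is not superreflexive.*

(8) *There are Lipschitz accretive operators $A_n:X\to X$, with semigroups $S_n$, such that $\|(I+A_n)^{-1}0\|\to1$ and $\|S_n(t)0\|\to h(t)$ uniformly for bounded $t$.*

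(9) *$B(X)=4/(1+e^{-2})$.*

(10) *For at least one pair $\lambda,t>0$, the factor $\int_0^th(s/\lambda)\,ds$ is the largest one for which (2) holds for all $m$-accretive $A$ in $X$ and all $x\in\overline{D(A)}$.*

**Proof.** In view of Theorem 1, (8) ⇒ (9) ⇒ (10). Two implications remain.

**Part A. (7) ⇒ (8).**

Fix $0<\eta<\frac12$. Take $N\ge2/\eta^2$ and vectors $z_j$ as in (J1). Let $\gamma:[0,1]\to X$ be the piecewise affine path with $\gamma(0)=0$ and $\gamma(j/N)=(z_1+\dots+z_j)/N$. It is 1-Lipschitz. Comparing $a$ with the nearest point $j/N$, we get
$$\|\gamma(1)-2\gamma(a)\|\ge1-\frac2N\ge1-\eta^2\qquad(0\le a\le1).\tag{11}$$
Define
$$v=(1-\eta)\gamma(1),\qquad Fy=\gamma\big((1-\|v-y\|)^+\big),\qquad A=K(I-F),\quad K=\frac{1-\eta}{\eta}.$$
The map $F$ is a contraction on $X$, so $A$ is Lipschitz and $m$-accretive. Since $Fv=\gamma(1)$ we have $Av=-v$, that is, $J_10=v$. By (11) with $a=0$, $\|v\|\to1$ as $\eta\to0$.

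We now follow the iterates $F^j0$. Given $a\in[0,1]$, put $y=\gamma(1)-\gamma(a)$ and $z=\gamma(a)$. Then $\|y\|\le1-a$, $\|z\|\le a$ and $\|y-z\|\ge1-\eta^2$. The two expressions
$$v-\gamma(a)=(1-\eta)y-\eta z=(y-z)-\eta y+(1-\eta)z$$
give an upper and a lower bound respectively:
$$1-a-\eta(1-2a)-\eta^2\le\|v-\gamma(a)\|\le1-a-\eta(1-2a).$$
Consequently $F^j0=\gamma(a_j)$, where $a_0=0$ and
$$0\le a_{j+1}-(1-2\eta)a_j-\eta\le\eta^2 .$$
By induction, $0\le a_j-\frac12\big(1-(1-2\eta)^j\big)\le\eta/2$. We also have $a-\eta^2\le\|\gamma(a)\|\le a$, because $\|z\|\ge\|y-z\|-\|y\|$. If $j$ is the integer part of $Kt$, it follows that $\|F^j0\|\to h(t)$ as $\eta\to0$, uniformly for bounded $t$.

The nonlinear form of Chernoff's estimate ([11]; see also [3, Chapter I]) gives, for any contraction $F$ and $A=K(I-F)$,
$$\|S(t)x-F^jx\|\le\big(\sqrt j+|Kt-j|\big)\|x-Fx\|.$$
Here $\|F0\|\le2\eta$ and $j\le t/\eta$. So at $x=0$ the right-hand side is $O(\sqrt\eta)$ for bounded $t$. Letting $\eta\to0$ we obtain (8).

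**Part B. (10) ⇒ (7).**

Put $T=t/\lambda$. By assumption there are normalized orbits $u_n$ with $\int_0^Tf_n\to\int_0^Th$. From (6),
$$\int_0^TD_n\to0,\qquad\int_0^{T/2}E_n\to0 .$$
By (5) we have $k_n-h\ge-\int_0^TD_n$ on $[0,T]$, while $\int_0^T(k_n-h)\to0$. Hence $k_n\to h$ in $L^1(0,T)$. After passing to a subsequence, there is a set $G$ of full measure in $(0,T/2)$ such that
$$f_n(s)\to h(s),\qquad g_n(s)\to1-h(s),\qquad\phi_{n,s}(u_n(s))\to-h(s)\qquad(s\in G).\tag{12}$$

Given $N$, choose $t_1<s_1<t_2<\dots<t_N<s_N$ in $G$ so that
$$h(t_i)<\tfrac18h(s_i)\ \text{ for all }i,\qquad t_i-s_j\in G\ \text{ for }j<i.$$
This can be done because the strict inequalities define a nonempty open subset of $(0,T/2)^{2N}$, and the conditions involving $G$ exclude only a null set. Write $\phi_n^i=\phi_{n,t_i}$.

For $j\ge i$ we use $u_n(s_j)=u_n(t_i)+w_n(t_i)-w_n(s_j)$. By (12),
$$\phi_n^i(u_n(s_j))\ge\phi_n^i(u_n(t_i))+g_n(t_i)-g_n(s_j)\longrightarrow h(s_j)-2h(t_i)>\tfrac34h(s_j).$$
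For $j<i$ we use (3) and (12):
$$\phi_n^i(u_n(s_j))\le\phi_n^i(u_n(t_i))+f_n(t_i-s_j)\longrightarrow-h(t_i)+h(t_i-s_j)<0 .$$
For large $n$, the unit vectors $y_j=u_n(s_j)/f_n(s_j)$ therefore satisfy $\phi_n^i(y_j)\ge\frac34$ when $j\ge i$, and $\phi_n^i(y_j)\le0$ when $j<i$. This gives (J2) with $\theta=\frac34$. ∎

**Remarks.**

1) Theorem 2 gives the exact constant in $L^1(0,1)$, $L^\infty(0,1)$, $C[0,1]$ and every other nonreflexive space. In each uniformly convex space the constant is strictly smaller. Although $B(X)$ depends on the norm, property (9) is unchanged by equivalent renorming.

2) The paths in (11) come from the study of the girth of spheres [10], [15]. The additional step is the map $F$, which turns such a path into an $m$-accretive operator on the whole space.

3) Integrating (2) against $\lambda^{-2}e^{-t/\lambda}dt$ gives
$$\|x-J_\lambda x\|\le\frac3\lambda\int_0^\infty e^{-s/\lambda}\|x-S(s)x\|\,ds.$$
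For linear semigroups the Laplace formula gives this with 1 in place of 3. For nonlinear semigroups, 3 is optimal in every space which is not superreflexive. This follows from (8) by dominated convergence, since $t\mapsto\|S_n(t)0\|$ is subadditive.

4) The estimates in Part A depend only on $\eta$. For fixed $N$, vectors as in (J1) exist in $\ell^p_N$ when $p$ is near 1 (take the canonical basis). They also exist when $p$ is large (let the $i$-th coordinate of $z_j$ be $N^{-1/p}$ for $i\ge j$ and $-N^{-1/p}$ for $i<j$). Hence $B(L^p(0,1))\to4/(1+e^{-2})$ as $p\to1$ and as $p\to\infty$.

## §III. The Hilbert space constant in $L^p$

### III.1. Exponents slightly below 2

**Theorem 3.** *There is an absolute constant $p_0\in(1,2)$ such that $B(X)=2$ whenever $p_0\le p\le2$ and $X$ is a nonzero closed subspace of a real space $L^p(\Omega)$.*

The case $p=2$ is [4, Theorem 7], so we assume $\frac32\le p<2$. We write
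$$\delta=2-p,\qquad y^*=|y|^{p-1}\operatorname{sign}y,$$
and $C$ stands for various absolute constants. We begin with a scalar inequality for the function
$$\kappa(r)=\frac{y-y^*}{\delta}-\frac{|y|^p-1}{p},\qquad y=1+r .$$

**Lemma 1.** *There are $p_1\in[\frac32,2)$ and a compactly supported Lipschitz function $\Lambda\ge0$ on $\mathbb R$, independent of $p$, such that for $p_1\le p<2$ and all real $r,\zeta$,*
$$\kappa(r)\le\Lambda(r)\le C\min(r^2,1),\tag{13}$$
$$\kappa(r)\le\Lambda(r)-4\Lambda\Big(\frac{r+\zeta}2\Big)+C\min(\zeta^2,1).\tag{14}$$

**Proof of Lemma 1.** We have $\kappa(0)=\kappa'(0)=0$ and $\kappa''(r)=-(p-1)\,r\,(1+r)^{p-3}$ for $r>-1$. Thus $\kappa\le0$ for $r\ge0$, and $|\kappa(r)|\le C|r|^3$ for $|r|\le\frac12$. For $r\le-2$ both terms of $\kappa$ are nonpositive. The formula
$$\frac{y-y^*}{\delta}=\int_0^1y\,|y|^{-\theta\delta}\log|y|\,d\theta$$
shows that $\kappa$ is bounded on $[-2,0]$ uniformly in $p$. So there is an absolute constant $C_0>0$ with
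$$\kappa(r)\le C_0|r|^3\ \text{ for all }r,\qquad\kappa(r)\le0\ \text{ for }|r|\ge2.$$
The same formula shows that $\kappa(r)\to y\log|y|-\frac12(y^2-1)$ as $p\to2$, uniformly on bounded sets. Choose $r_0\ge2$ such that this limit is at most $-r^2/3$ for $|r|\ge r_0$.

Set $\Lambda(r)=r^2\ell(|r|)$, where
$$\ell(x)=4C_0x\quad(0\le x\le r_0),\qquad\ell(x)=\Big(4C_0r_0-\tfrac18\log_2\frac x{r_0}\Big)^+\quad(x\ge r_0).$$
Then $\ell$ vanishes on $[r_1,\infty)$ for some $r_1>r_0$. Also (13) holds, and $|\Lambda'(r)|\le Cr^2$ a.e. Choose $p_1$ so that $\kappa(r)\le-r^2/4$ for $r_0\le|r|\le3r_1$ and $p_1\le p<2$.

The difference $\ell(x)-\ell(x/2)$ equals $2C_0x$ for $x\le r_0$, and it is always at least $-\frac18$. Therefore, with an absolute constant $c_1>0$,
$$\Lambda(r)-4\Lambda(r/2)-\kappa(r)\ge c_1|r|^3\qquad(|r|\le3r_1).$$
By Young's inequality,
$$4\Big|\Lambda\Big(\frac{r+\zeta}2\Big)-\Lambda\Big(\frac r2\Big)\Big|\le C(r^2+\zeta^2)|\zeta|\le c_1|r|^3+C|\zeta|^3 .$$
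This proves (14) when $|\zeta|\le1$ and $|r|\le3r_1$. If $|\zeta|\le1$ and $|r|>3r_1$, both values of $\Lambda$ in (14) vanish and $\kappa(r)\le0$. If $|\zeta|>1$, then (14) follows from (13) and the boundedness of $\Lambda$. ∎

We now integrate these inequalities over $\Omega$. Given a unit vector $v\in L^p$, define for $Y\in L^p$
$$\psi(Y)=\int_\Omega v^*Y,\qquad\mathcal K(Y)=\frac1\delta\Big(\psi(Y)-\int_\Omega Y^*v\Big)-\frac{\|Y\|^p-1}p,$$
$$\mathcal L(Y)=\int_{\{v\ne0\}}|v|^p\,\Lambda\Big(\frac Yv-1\Big),\qquad\rho(Y)=\int_{\{v\ne0\}}|v|^p\min\Big(\Big(\frac Yv-1\Big)^2,1\Big).$$
All four functionals are continuous, $\|\psi\|=\psi(v)=1$, and $0\le\rho\le1$. For unit vectors $a,b$ we also put
$$\beta(a,b)=1-\int_\Omega a^*b\ge0 .$$

**Lemma 2.** *Let $p_1\le p<2$. For all $Y,Z\in L^p$ and all unit vectors $a,b$,*
$$\mathcal K(Y)\le\mathcal L(Y)\le C\rho(Y),\tag{15}$$
$$\mathcal K(Y)\le\mathcal L(Y)-4\mathcal L\Big(\frac{Y+Z}2\Big)+C\rho(Z),\tag{16}$$
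$$\rho(Z)\le6\big[1-\psi(Z)+2(\|Z\|-1)^+\big],\tag{17}$$
$$\beta(b,a)\le(1+C\delta)\,\beta(a,b).\tag{18}$$

**Proof of Lemma 2.** Inequalities (15) and (16) follow from Lemma 1, since
$$\mathcal K(Y)=\int_{\{v\ne0\}}|v|^p\,\kappa\Big(\frac Yv-1\Big)-\frac1p\int_{\{v=0\}}|Y|^p .$$

The convex function $\frac1p(|1+r|^p-1-pr)$ has second derivative at least $\frac13$ on $(-1,1)$. It is therefore bounded below by $\frac16\min(r^2,1)$, and so
$$\rho(Z)\le6\Big[1-\psi(Z)+\frac{\|Z\|^p-1}{p}\Big].$$
This gives (17) when $\|Z\|\le2$. When $\|Z\|>2$, the bracket in (17) is at least $\|Z\|-1>1$, and (17) is trivial.

For (18), take $v=a$. Then $\beta(b,a)-\beta(a,b)=\delta\mathcal K(b)\le C\delta\,\beta(a,b)$ by (15) and (17). ∎

**Proof of Theorem 3.** Suppose that some normalized orbit satisfies $\int_0^1f<\frac12$. We show that this is impossible once $\delta$ is smaller than an absolute constant. The functionals above are taken with $v=J_10$.

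**Part A. An identity for $\int_0^1f$.**

In $L^p$ we have $g^{p-1}c=\int_\Omega w^*v$. Hence by (4)
$$d\Big[\frac{(1-t)^\delta g^p}p\Big]=-\Big[\frac\delta p(1-t)^{\delta-1}g^p+(1-t)^\delta\int_\Omega w^*v\Big]dt-(1-t)^\delta g^{p-1}d\mu .$$
Put
$$Y_\tau=\frac{w(1-\tau)}\tau\quad(0<\tau\le1),\qquad\Sigma=\int_0^1(1-t)^\delta g^{p-1}d\mu\ge0 .$$
Integrating over $[0,1]$ and using $\delta=2-p>0$, we find
$$\frac1p=\int_0^1\tau\Big[\frac\delta p\|Y_\tau\|^p+\int_\Omega Y_\tau^*v\Big]d\tau+\Sigma ,\tag{19}$$
where the integrals converge absolutely. Now set
$$\sigma(t)=\psi(u(t))-t,\qquad\Delta=f-\psi(u)\ge0,$$
$$M=\delta\int_0^1\tau\,\mathcal K(Y_\tau)\,d\tau,\qquad Q=\Sigma+\int_0^1\Delta .$$
Since $\frac1p-\frac\delta{2p}=\frac12$, identity (19) says that $M=\int_0^1\psi(w)-\frac12+\Sigma$. Equivalently,
$$\int_0^1\sigma=\Sigma-M,\qquad\int_0^1f=\frac12+Q-M.\tag{20}$$
Our assumption and (15) thus give
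$$0\le Q<M\le C\delta.\tag{21}$$
In particular we may assume $Q\le\frac1{48}$.

**Part B. The first half of the orbit.**

We claim that
$$\int_0^{1/2}(f(t)-t)^+dt\le62\,Q.\tag{22}$$

Let $t\le\frac12$. By (4), $g(t)\ge1-t-\mu([0,t])$. As long as $g\ge\frac14$ on $[0,t]$, the weight in $\Sigma$ is at least $\frac14$ on that interval. Then $\mu([0,t])\le4Q$, and so $g(t)\ge\frac5{12}$. By continuity,
$$g(t)\ge1-t-4Q\ge\tfrac5{12}\qquad(0\le t\le\tfrac12).\tag{23}$$

Next, (3) gives $f(t)\le f(s)+f(|t-s|)$. Integrating in $s$ over $(0,t)$ and over $(t,1)$, we get
$$\frac t2f(t)\le\int_0^tf,\qquad(1-t)f(t)\le\int_t^1f+\int_0^{1-t}f .$$
Their sum shows that $(1-\frac t2)f(t)\le2\int_0^1f<1$. Hence
$$f(t)\le\tfrac43\qquad(0\le t\le\tfrac12).\tag{24}$$

We now compare $D$ and $\Delta$ at a fixed $t\le\frac12$. If $u(t)=0$, both vanish. Otherwise write $v=fa+gb$, with the unit vectors $a=u/f$ and $b=w/g$. Multiplying by $a^*$, $b^*$, $v^*$ and integrating over $\Omega$, we obtain
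$$g\,\beta(a,b)=D+\beta(a,v),\qquad f\,\beta(b,a)=D+\beta(b,v),$$
$$f\,\beta(v,a)=\Delta,\qquad g\,\beta(v,b)=D-\Delta .$$
Let $q=1+C\delta$ be the constant in (18). Three applications of (18) give
$$gD+\frac{D-\Delta}q\le fg\,\beta(b,a)\le q\,fg\,\beta(a,b)\le qfD+q^2\Delta ,$$
that is,
$$(g+q^{-1}-qf)\,D\le(q^2+q^{-1})\,\Delta .$$
By (23) and (24), the coefficient of $D$ is at least $\frac5{12}+q^{-1}-\frac43q$, which tends to $\frac1{12}$ as $\delta\to0$. So $D\le60\Delta$ for small $\delta$. Using (23) again,
$$f-t=D+(1-t-g)\le60\Delta+4Q\qquad\text{on }[0,\tfrac12],$$
which yields (22).

**Part C. The estimate of $M$.**

For $0<\tau\le\frac12$ put
$$Z_\tau=2Y_{2\tau}-Y_\tau=\frac{u(1-\tau)-u(1-2\tau)}\tau .$$
We bound $\mathcal K(Y_\tau)$ by (16) with $Z=Z_\tau$ when $\tau\le\frac12$, and by $\mathcal L(Y_\tau)$ when $\tau>\frac12$. The terms containing $\mathcal L$ cancel, because
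$$\int_0^{1/2}4\tau\,\mathcal L(Y_{2\tau})\,d\tau=\int_0^1\tau\,\mathcal L(Y_\tau)\,d\tau<\infty .$$
What is left is
$$M\le C\delta\int_0^{1/2}\tau\,\rho(Z_\tau)\,d\tau.\tag{25}$$

By (3), $\tau(\|Z_\tau\|-1)^+\le(f(\tau)-\tau)^+$. Moreover $\tau(1-\psi(Z_\tau))=\sigma(1-2\tau)-\sigma(1-\tau)$, so by (20)
$$\int_0^{1/2}\tau\big(1-\psi(Z_\tau)\big)d\tau=\int_0^{1/2}\sigma-\frac12\int_0^1\sigma\le\int_0^{1/2}(f(t)-t)^+dt+\frac M2 .$$
Inserting these bounds in (17) and (25), and using (22) and (21), we arrive at
$$M\le C\delta\,(Q+M)\le2C\delta M .$$
Since $M>0$, this is false for small $\delta$. ∎

### III.2. Exponents for which the constant 2 fails

**Theorem 4.** *Let $2<p<\infty$ or $1<p<35/23$. If $\dim L^p(\Omega)\ge2$, then $B(L^p(\Omega))>2$.*

**Proof.** We first work in $\ell^p_2$; a dot denotes the Euclidean scalar product. The operator will be the sum of a constant, a small damped rotation and a unilateral constraint.

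Let $v=(v_1,v_2)$ be a unit vector with $v_1>v_2>0$, and let $\psi(y)=v_1^{p-1}y_1+v_2^{p-1}y_2$. Take
$$n=(0,1)\ \text{ if }p<2,\qquad n=2^{-1/2}(1,-1)\ \text{ if }p>2,$$
so that $v\cdot n>0$. Put
$$z=\pm(p-1)^{-1/2}(v_1v_2)^{1-p/2}\,\big(-v_2^{p-1},\,v_1^{p-1}\big),$$
with the sign for which $z\cdot n>0$. Then $\psi(z)=0$ and $(p-1)\sum v_i^{p-2}z_i^2=1$. The function $N(s,\xi)=\|sv+\xi z\|$ is smooth near $(1,0)$, and
$$N(1,\xi)=1+\tfrac12\xi^2+O(|\xi|^3).\tag{26}$$

*The rotation.* For $m>0$ define a linear map $R$ by
$$R(sv+\xi z)=-\xi v+(s+m\xi)z .$$
It is accretive provided that, away from the origin,
$$(sN_\xi-\xi N_s)+m\,\xi N_\xi\ge0 .$$
The left-hand side is even and positively homogeneous. For $s=1$ and $\xi\to0$, (26) gives $N_\xi-\xi N_s=O(\xi^2)$ and $\xi N_\xi=\xi^2+O(|\xi|^3)$. Furthermore $\xi N_\xi>0$ whenever $\xi\ne0$, since the convex function $N(s,\cdot)$ has its only minimum at $0$. By compactness, $R$ is accretive for large $m$. We fix such an $m$.

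*The constraint.* Let $\mathcal N$ be the Euclidean normal cone operator of the half-plane $\{y;\ (y-v)\cdot n\le0\}$. Its resolvents all equal the Euclidean projection onto this half-plane. That projection is continuous and piecewise affine. Its linear parts are the identity and either a coordinate projection or the averaging of the two coordinates. It is therefore a contraction of $\ell^p_2$, and $\mathcal N$ is $m$-accretive.

For $\omega>0$ set
$$Ay=-v+\omega R(y-v)+\mathcal Ny .$$
This operator is accretive because the norm is smooth. It is $m$-accretive because it is a Lipschitz perturbation of $\mathcal N$. We have $0\in D(A)$ and $J_10=v$, so $u(t)=S(t)0$ is a normalized orbit. We expand $\int_0^1\|u\|$ as $\omega\to0$, with $v$ and $m$ fixed.

*The free motion.* Let $U=sv+\xi z$ solve $U'=v-\omega R(U-v)$, $U(0)=0$. In coordinates,
$$s'=1+\omega\xi,\qquad\xi'=\omega(1-s)-m\omega\xi .$$
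On $[0,1]$ this gives
$$\xi=\omega\Big(t-\frac{t^2}2\Big)+O(\omega^2t),\qquad s=t+\omega^2\Big(\frac{t^2}2-\frac{t^3}6\Big)+O(\omega^3t).$$
By (26), $\|U\|=s+\frac{\xi^2}{2s}+O(\omega^3)=t+\omega^2\big(\frac t2-\frac{t^3}{24}\big)+O(\omega^3)$. Hence
$$\int_0^1\|U\|=\frac12+\frac{23}{96}\,\omega^2+O(\omega^3).\tag{27}$$

*The constrained motion.* The function $(U-v)\cdot n$ has derivative $v\cdot n+O(\omega)$, and its value at $t=1$ is $\frac\omega2\,z\cdot n+O(\omega^2)$. So $U$ reaches the boundary of the half-plane at time $1-\tau_0$, where
$$\tau_0=\frac\omega2\,\frac{z\cdot n}{v\cdot n}+O(\omega^2).$$
Up to that time $u=U$. On $[1-\tau_0,1]$ the field $v-\omega R(y-v)$ points outward, so $u$ slides along the boundary with the tangential component of this field as its velocity. During this interval $u$ and $U$ remain within $O(\omega)$ of $v$, and $u'-U'=-(v\cdot n)\,n+O(\omega^2)$. Thus
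$$\|u\|-\|U\|=\psi(u-U)+O(\omega^2)=-(t-1+\tau_0)(v\cdot n)\,\psi(n)+O(\omega^2).$$
Integrating over $[1-\tau_0,1]$ and adding (27), we obtain
$$\int_0^1\|u\|=\frac12+\frac{\omega^2}8\Big(\frac{23}{12}-\Gamma\Big)+O(\omega^3),\qquad\Gamma=\frac{(z\cdot n)^2\,\psi(n)}{v\cdot n}.\tag{28}$$

*The choice of $v$.* For $p<2$ we have $\Gamma=v_1^p/(p-1)$. If $p<35/23$, this exceeds $23/12$ when $v_2$ is small. For $p>2$,
$$\Gamma=\frac{(v_1^{p-1}+v_2^{p-1})^2\,(v_1^{p-1}-v_2^{p-1})}{2(p-1)\,(v_1v_2)^{p-2}\,(v_1-v_2)},$$
which tends to $\infty$ as $v_2\to0$. In both cases we fix $v$ with $\Gamma>23/12$ and then take $\omega$ small. By (28), $\int_0^1\|u\|<\frac12$, so $B(\ell^p_2)>2$.

*Passage to $L^p(\Omega)$.* Two disjointly supported unit vectors span a copy of $\ell^p_2$, which is the range of a linear projection $\Pi$ of norm one. With $A$ as above, the operator $\varepsilon^{-1}(I-J_\varepsilon\Pi)$ is $m$-accretive in $L^p(\Omega)$. Its restriction to the plane is the Yosida approximation of $A$. As $\varepsilon\to0$, its resolvent at $0$ (with $\lambda=1$) tends to $v$, and its orbit issued from $0$ tends to $u$ uniformly on $[0,1]$ (see [5]). Hence $B(L^p(\Omega))>2$. ∎

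**Remarks.**

1) Theorems 3 and 4 show that $B$ is not invariant under duality. For $p_0\le p<2$, inequality (1) holds with the constant 2 in $L^p(0,1)$, but not in its dual.

2) By Theorem 4, any admissible $p_0$ is at least $35/23$. The proof of Theorem 3 gives a value close to 2, which we have not computed. Whether $B(L^p)=2$ for the exponents between these two values is not settled here.
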